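\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Wmax}{W_{\mathrm{max}}}

\title{A Short Proof for Exact Learning of Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning the edges and weights of a hidden graph with
$n$ vertices and maximum degree $D$. Goodrich, Liu, and Panageas showed that
$\tilde O((1+\frac1\alpha\log D)D^3n^{3/2})$ composite queries suffice when the
weights are independent Pareto variables with parameter $\alpha$. We give a
short, self-contained proof of the stronger bound
$O((1+\frac1\alpha\log D)Dn^{3/2}\log n)$. It needs no estimation of cluster
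sizes, no Chernoff bounds, no restarts, and no percolation argument, and it uses
only two of the three types of query.

\medskip\noindent\textbf{Keywords:} graph reconstruction, exact learning, query
complexity, random sampling
\end{abstract}

\section{Introduction}

In graph reconstruction, a learner is shown the vertices of a graph and must find
its edges by questioning an oracle. The problem models the discovery of network
topologies~\cite{BEE} and of evolutionary trees~\cite{Hein}, and its basic
question is when one can do much better than testing every pair of vertices. Most
answers based on distances concern connected unweighted graphs. Goodrich, Liu,
and Panageas~\cite{GLP} lifted both restrictions by combining several types of
query. We give a simpler proof of their main theorem.

\subsection{Queries}

We use the model of~\cite{GLP}. The hidden graph $G=(V,E,w)$ is simple and
undirected, may be disconnected, and has real edge weights of at least $1$. For a
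threshold $t\ge1$, the \emph{layer} $G_t$ has vertex set $V$ and keeps the edges
of weight at least $t$. Each query is one of the following.
\begin{itemize}
\item \textbf{Distance query:} $q_d(u,v,t)$ is the weighted distance between $u$
and $v$ in $G_t$, possibly $+\infty$.
\item \textbf{Edge-weight query:} $q_w(u,v,t)$ is $w(uv)$ if $uv$ is an edge of
$G_t$, and $0$ if it is not.
\item \textbf{Component query:} for $u\notin S\subseteq V$, the bit $q_c(u,S,t)$
says whether the component of $u$ in $G_t$ meets $S$.
\end{itemize}

\subsection{Related Work}

Mathieu and Zhou~\cite{MZ13} and Kannan, Mathieu, and Zhou~\cite{KMZ} reconstruct
connected unweighted graphs of bounded degree with $\tilde O(n^{3/2})$ distance
queries.\footnote{The notation $\tilde O$ hides powers of $\log n$.} They choose
\emph{centers} so that every vertex $b$ has a small \emph{cluster}, the set of
vertices closer to $b$ than to any center. They then search the clusters of the
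vertices within two hops of each center. The centers come from a procedure of
Thorup and Zwick~\cite{TZ}, which repeatedly samples from the vertices whose
clusters are still large. Exact cluster sizes cost too many queries, so they are
estimated. Chernoff bounds control the errors in both directions, and a run that
becomes too expensive is restarted.

Mathieu and Zhou~\cite{MZ21} later studied a simpler algorithm, which picks
uniformly random centers and tests the pairs that no center tells apart. Its
guarantee for general bounded-degree graphs is $\tilde O(n^{5/3})$. Buraczewski
and Gawrychowski~\cite{BG} recently reached $n^{4/3}(D\log n)^{O(\log\log n)}$
queries for connected unweighted graphs. Their algorithm starts with the
estimation procedure of~\cite{KMZ} and adds a more involved recursion.

For weighted graphs, Goodrich et al.~\cite{GLP} observed that the two-hop
argument, applied in a component of $G_t$, finds the edges with weight in
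$[t,2t)$. They run it for $t=1,2,4,\dots$, finding components as Liu and
Mukherjee~\cite{LM} do and quoting the cost of each run from~\cite{KMZ}. To bound
the number of layers, they show by a branching-process argument that all
components are likely to be small once $t$ is sufficiently far above
$D^{1/\alpha}$.

\subsection{Our Results}

The first row of Table~\ref{tab} is the main result
of~\cite[Theorems~3 and~10]{GLP}. We prove it, with the improved bound, in
Theorems~\ref{thm:correct} and~\ref{thm:main}. The guarantee has the same form as
theirs: the output is always correct, and for all but an $o(1)$-probability set
of weights, the expected number of queries is as stated. We do not need their
assumptions that $|E|/D\to\infty$ and that the largest weight $\Wmax$ is known.
The second row is their secondary result, which we treat in Appendix~\ref{app}.

\begin{table}[ht]
\centering
\caption{Expected numbers of queries for graphs of maximum degree $D$.}
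\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
Setting & Goodrich et al.~\cite{GLP} & This paper\\
\midrule
Pareto weights, thresholds &
$\tilde O\big((1+\frac1\alpha\log D)D^3n^{3/2}\big)$ &
$O\big((1+\frac1\alpha\log D)Dn^{3/2}\log n\big)$\\[3pt]
Connected, no thresholds &
$\tilde O\big(D^{3\Wmax}n^{3/2}\big)$ &
$O\big(D^{(\Wmax+1)/2}n^{3/2}\log n\big)$\\
\bottomrule
\end{tabular}
\end{table}

We keep the doubling thresholds of~\cite{GLP}, the repeated sampling
of~\cite{TZ}, the two-hop argument of~\cite{MZ13,KMZ}, and the pair test
of~\cite{MZ21}. The simplification comes from two changes.

First, we never estimate the size of a cluster. A vertex stays eligible to become
a center as long as its cluster contains \emph{at least one} vertex of a fresh
random sample. This rule may retain small clusters, but that does no harm. By
symmetry alone it discards at least half of the eligible vertices in expectation,
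and it is unlikely to miss a large cluster.

Second, we never bound the number of layers or the sizes of their components. A
vertex leaves the computation as soon as it is isolated, so it pays only for the
layers up to its heaviest edge. This gives a bound for every choice of weights.
The Pareto distribution enters in one short calculation at the end.

\section{Preliminaries}

Let $n=|V|\ge2$. As in~\cite{GLP}, the algorithm knows a bound $D\ge2$ on the
degrees. We say that $G$ has \emph{Pareto weights} with parameter $\alpha>0$ if
$(V,E)$ is an arbitrary fixed graph and the weights are independent, with
$\Pr(w(e)>x)=x^{-\alpha}$ for $x\ge1$. Until Lemma~\ref{lem:pareto}, the weights
are arbitrary and fixed, and all randomness is that of the algorithm. The
constants in $O(\cdot)$ are absolute.

We identify a component with its vertex set. When working in a component $U$ of
$G_t$, we write $d(u,v)=q_d(u,v,t)$, which is a metric on $U$. For a nonempty set
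$A\subseteq U$ of centers, let $d(A,v)=\min_{a\in A}d(a,v)$. The \emph{cluster}
of $b\in U$ is
\[
C(b)=\{v\in U: d(b,v)<d(A,v)\}.
\]
Clusters can only shrink as $A$ grows. Two distinct vertices $u,v\in U$ form a
\emph{candidate pair} if
\[
|d(a,u)-d(a,v)|<2t\qquad\text{for all }a\in A.
\]

\section{Queries with a Threshold}

We describe the algorithm, check that its output is correct, and then count its
queries.

\subsection{Description of LEARN}

The algorithm is the call LEARN$(V,1)$. In every call LEARN$(X,t)$, the set $X$
is a union of components of $G_t$, because $G_{2t}$ is a subgraph of $G_t$.

\begin{algorithm}[ht]
\caption{Learning the graph}
\begin{algorithmic}[1]
\Function{LEARN}{$X,t$}
  \State split $X$ into components of $G_t$
  \For{each of these components $U$ with $|U|\ge2$}
    \State $A\gets\text{CENTERS}\big(U,t,\lceil D\sqrt{|U|}\rceil\big)$
    \For{each candidate pair $u,v\in U$}
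      \State query $d(u,v)$; if it is less than $2t$, output the edge $uv$ with
      weight $d(u,v)$
    \EndFor
    \State $\text{LEARN}(U,2t)$
  \EndFor
\EndFunction
\Statex
\Function{CENTERS}{$U,t,s$}
  \State $A\gets\emptyset$, $B\gets U$
  \While{$B\ne\emptyset$}
    \State draw $2s$ vertices from $B$ and add them to $A$
    \State draw $s$ \emph{witnesses} from $U$
    \State query the distances from these $3s$ vertices to all of $U$
    \State $B\gets\{b\in B: C(b)\text{ contains one of the $s$ witnesses}\}$
  \EndWhile
  \State \Return $A$
\EndFunction
\end{algorithmic}
\end{algorithm}

All draws are uniform and independent, with replacement. The distances from a
witness determine which clusters contain it, and the distances from the centers
determine the candidate pairs. So updating $B$ and listing the candidate pairs
take no further queries.

We split $X$ with $O(|X|\log n)$ component queries, following~\cite{LM}. Scan $X$
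while keeping a set $R$ with one representative of each component seen so far.
For the next vertex $u$, add $u$ to $R$ if $R$ is empty or $q_c(u,R,t)=0$.
Otherwise, find the representative of $u$ by binary search in $R$.

\subsection{Correctness of LEARN}

Correctness does not depend on which centers are chosen. The recursion stops once
$t$ exceeds every weight, and Lemma~\ref{lem:centers} will show that CENTERS
stops with probability one.

\begin{theorem}[Correctness]\label{thm:correct}
\textup{LEARN}$(V,1)$ outputs exactly the edges of $G$, with their weights.
\end{theorem}

\begin{proof}
A path in $G_t$ with two or more edges has length at least $2t$. Hence, for
$u\ne v$, we have $d(u,v)<2t$ if and only if $uv$ is an edge with weight in
$[t,2t)$, and in that case $d(u,v)=w(uv)$. So every output is correct.

Conversely, given an edge $uv$, let $t$ be the power of two with $t\le w(uv)<2t$.
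The edge lies in each of $G_1,G_2,G_4,\dots,G_t$, so the recursion reaches the
component of $G_t$ that contains it. There $|d(a,u)-d(a,v)|\le d(u,v)<2t$ for
every center $a$. Thus $u,v$ is a candidate pair, and the edge is output.
\end{proof}

\subsection{Query Complexity of LEARN}

The first two lemmas concern one component $U$ of $G_t$, with $h=|U|\ge2$.

\begin{lemma}[Small clusters]\label{lem:centers}
For every integer $s\ge1$, \textup{CENTERS}$(U,t,s)$ makes $O(sh\log h)$ queries
in expectation. With probability at least $1-2/h^2$, every cluster has size at
most $k=3(h/s)\ln h$ when it returns.
\end{lemma}

\begin{proof}
Condition on the state at the start of a round. Let $b$ be a uniformly random
vertex of $B$, independent of the draws in this round, and fix $v\in U$. The
vertex $b$ and the $2s$ new centers are $2s+1$ independent uniform draws from
$B$, and at most one draw can be strictly closer to $v$ than all the others. By
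symmetry, $\Pr(v\in C(b))\le1/(2s+1)$ once the new centers have been added. The
witnesses are independent of these draws, so $b$ survives the round with
probability at most $s/(2s+1)<1/2$.

Let $B_i$ be the set $B$ after $i$ rounds, taken to be empty once the loop has
ended. We have shown that $\Ex|B_i|\le h2^{-i}$. The expected number of rounds is
therefore
\[
\sum_{i\ge0}\Pr(B_i\ne\emptyset)\le\sum_{i\ge0}\min\{1,h2^{-i}\}\le\log_2h+3,
\]
and each round makes at most $3sh$ queries.

In each round, the clusters are fixed before the witnesses are drawn. A cluster
of size greater than $k$ then misses all $s$ witnesses with probability at most
$e^{-ks/h}=h^{-3}$. So the probability that some vertex ever leaves $B$ while its
cluster has size greater than $k$ is at most
$h^{-3}\sum_{i\ge0}\Ex|B_i|\le2/h^2$. Every vertex leaves $B$ before the
procedure returns, and its cluster cannot grow afterwards.
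\end{proof}

The next lemma is the two-hop argument of~\cite{MZ13,KMZ,GLP}; see
also~\cite[Section~3.1]{BG}. We use it only for counting, so the algorithm never
has to find the neighborhoods of the centers.

\begin{lemma}[Few candidates]\label{lem:pairs}
If every cluster has size at most $k$, then there are at most $h(1+D+D^2k)$
candidate pairs.
\end{lemma}

\begin{proof}
Write each candidate pair as $(u,v)$ with $d(A,u)\le d(A,v)$. Fix $u$ and a
center $a$ nearest to $u$. We count the possible vertices $v$. Each of them
satisfies
\[
d(a,v)<d(a,u)+2t\le d(A,v)+2t.
\]
Take a shortest path from $a$ to $v$ in $G_t$. If it has fewer than two edges,
then $v$ is $a$ or a neighbor of $a$, which gives at most $1+D$ choices.
Otherwise, let $b$ be the vertex reached after two edges. Both edges weigh at
least $t$, so $d(b,v)\le d(a,v)-2t<d(A,v)$, that is, $v\in C(b)$. There are at
most $D^2$ choices for $b$, and for each of them at most $k$ choices for $v$.
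\end{proof}

Let $M(v)$ be the largest weight of an edge of $G$ at $v$, with $M(v)=1$ if $v$
is isolated.

\begin{lemma}[Arbitrary weights]\label{lem:fixed}
The expected number of queries made by \textup{LEARN}$(V,1)$ is
\[
O\Big(D\sqrt n\,\log n\cdot\sum_{v\in V}\big(1+\ln M(v)\big)\Big).
\]
\end{lemma}

\begin{proof}
The components that LEARN processes do not depend on its random choices. Consider
one of them, $U$, of size $h\ge2$. Here $s=\lceil D\sqrt h\rceil$, so
$D^2k\le3D\sqrt h\ln h$. By Lemmas~\ref{lem:centers} and~\ref{lem:pairs}, the
expected cost of choosing the centers and testing the candidate pairs is at most
\[
O(sh\log h)+h(1+D+D^2k)+\frac2{h^2}\binom h2=O(Dh^{3/2}\log h).
\]
Splitting $U$ at threshold $2t$ costs a further $O(h\log n)$. We cover these
costs by charging $O(D\sqrt n\log n)$ to each vertex of $U$. A vertex $v$ is
charged at threshold $t$ only if it has an edge in $G_t$, which requires
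$t\le M(v)$. Since the thresholds double, this happens at most $1+\log_2M(v)$
times. The only remaining cost is $O(n\log n)$ for the first split of $V$.
\end{proof}

\begin{lemma}[Heaviest incident edges]\label{lem:pareto}
For Pareto weights, $\sum_{v\in V}\ln M(v)\le n(2+\ln D)/\alpha$ with probability
at least $1-4/n$.
\end{lemma}

\begin{proof}
Let $Y_e=\max\{0,\alpha\ln w(e)-\ln D\}$ and $Y=\sum_{e\in E}Y_e$. For $y\ge0$ we
have $\Pr(Y_e>y)=e^{-y}/D$, so $\Ex Y_e=1/D$ and $\Ex Y_e^2=2/D$. There are at
most $nD/2$ edges and their weights are independent, so $Y$ has mean at most
$n/2$ and variance at most $n$. By Chebyshev's inequality, $Y\le n$ with
probability at least $1-4/n$. Finally,
$\alpha\ln M(v)\le\ln D+\sum_{e\ni v}Y_e$ for every $v$, and summing over $v$
gives $\alpha\sum_v\ln M(v)\le n\ln D+2Y$.
\end{proof}

\begin{theorem}[Query complexity]\label{thm:main}
Let $G$ have $n$ vertices, maximum degree at most $D$, and Pareto weights with
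parameter $\alpha>0$. Then \textup{LEARN}$(V,1)$ reconstructs $G$ exactly, using
only distance and component queries. With probability at least $1-4/n$ over the
weights, its expected number of queries is
\[
O\Big(\big(1+\tfrac1\alpha\log D\big)\,D\,n^{3/2}\log n\Big).
\]
\end{theorem}

\begin{proof}
The output is correct by Theorem~\ref{thm:correct}. For the bound, substitute
Lemma~\ref{lem:pareto} into Lemma~\ref{lem:fixed} and use $D\ge2$.
\end{proof}

\begin{remark}
For the $\tilde O$ bound as stated in~\cite{GLP}, even Lemma~\ref{lem:pareto} can
be skipped. By a union bound, all weights are at most $n^{3/\alpha}$ with
probability at least $1-1/n$, and Lemma~\ref{lem:fixed} then gives
$O((1+\frac1\alpha)Dn^{3/2}\log^2n)$.
\end{remark}

\section{Conclusion}

The theorem of Goodrich et al.\ follows from a symmetry argument, the triangle
inequality, and a count of the layers in which each vertex takes part. They asked
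whether edge-weight queries can be dropped for graphs in which every edge is the
unique shortest path between its ends. Theorem~\ref{thm:main} shows that, when
thresholds are available, these queries can be dropped without that restriction.
We leave open whether the recursion of~\cite{BG} can be carried out within a
layer, which would lower the exponent $3/2$ for weighted graphs of small degree.

\begin{thebibliography}{9}

\bibitem{BEE}
Z.~Beerliova, F.~Eberhard, T.~Erlebach, et al.
Network discovery and verification.
In \emph{WG}, pages 127--138, 2005.

\bibitem{BG}
A.~Buraczewski and P.~Gawrychowski.
Better bounds for graph reconstruction.
arXiv:2611.12619, 2026.

\bibitem{GLP}
M.~T. Goodrich, S.~Liu, and I.~Panageas.
Exact learning of weighted graphs using composite queries.
arXiv:2511.14882, 2025.

\bibitem{Hein}
J.~J. Hein.
An optimal algorithm to reconstruct trees from additive distance data.
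\emph{Bulletin of Mathematical Biology}, 51(5):597--603, 1989.

\bibitem{KMZ}
S.~Kannan, C.~Mathieu, and H.~Zhou.
Graph reconstruction and verification.
\emph{ACM Transactions on Algorithms}, 14(4), Article 40, 2018.

\bibitem{LM}
X.~Liu and S.~Mukherjee.
Tight query complexity bounds for learning graph partitions.
In \emph{COLT}, 2022.

\bibitem{MZ13}
C.~Mathieu and H.~Zhou.
Graph reconstruction via distance oracles.
In \emph{ICALP}, pages 733--744, 2013. arXiv:1304.6588.

\bibitem{MZ21}
C.~Mathieu and H.~Zhou.
A simple algorithm for graph reconstruction.
In \emph{ESA}, Article 68, 2021. arXiv:2112.04549.

\bibitem{TZ}
M.~Thorup and U.~Zwick.
Compact routing schemes.
In \emph{SPAA}, pages 1--10, 2001.

\end{thebibliography}

\appendix
\section{Queries without a Threshold}\label{app}

The same argument improves the secondary result~\cite[Theorem~12]{GLP}.

\begin{theorem}[Query complexity without thresholds]
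Let $G$ be connected, with maximum degree at most $D$ and weights in a known
range $[1,\Wmax]$. Then $G$ can be reconstructed exactly with
$O(D^{(\Wmax+1)/2}n^{3/2}\log n)$ distance and edge-weight queries in
expectation, all at threshold $1$.
\end{theorem}

\begin{proof}
Let $\ell=\lfloor\Wmax\rfloor+1$. If $D^\ell>n$, apply $q_w$ to all pairs, which
costs at most $n^2\le D^{\ell/2}n^{3/2}$. Otherwise, let $A$ be the output of
CENTERS$(V,1,s)$ with $s=\lceil D^{\ell/2}\sqrt n\rceil$, and apply $q_w$ to
every pair $u,v$ with $|d(a,u)-d(a,v)|<\ell$ for all $a\in A$. Every edge weighs
less than $\ell$, so every edge is tested.

To count the tested pairs, repeat the proof of Lemma~\ref{lem:pairs}. Now
$d(a,v)<d(A,v)+\ell$. If a shortest path from $a$ to $v$ has fewer than $\ell$
edges, there are at most $\sum_{i<\ell}D^i\le D^\ell$ choices for $v$. Otherwise,
the vertex $b$ reached after $\ell$ edges satisfies
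$d(b,v)\le d(a,v)-\ell<d(A,v)$, so $v\in C(b)$, and there are at most $D^\ell$
choices for $b$. By Lemma~\ref{lem:centers}, with $k=3(n/s)\ln n$, the expected
total cost is at most
\[
O(sn\log n)+nD^\ell(1+k)+\frac2{n^2}\binom n2=O(D^{\ell/2}n^{3/2}\log n),
\]
where the last step uses $D^\ell\le n$.
\end{proof}

\end{document}
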